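\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cv}{\mathcal{V}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\tr}{\operatorname{tr}}

\title{Kikuchi Bounds and the Global Optimum for Associative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an associative binary pairwise Markov random field, the global optimum of the Bethe free energy can be approximated by graph cuts and gives a lower bound $Z_B$ on the partition function $Z$. Kikuchi's approximation is the standard way to improve on Bethe's, but has had no comparable guarantee. We prove that on every planar graph, for all fields and all associative couplings, the Kikuchi estimate $Z_K$ with bounded faces as regions satisfies $Z_B\le Z_K\le Z$, and that adding a face never increases the error. The two bounds also hold on arbitrary graphs for tree-structured expectation propagation and for all non-singular loop region graphs. For any regions that communicate through variables and edges we prove $Z_K\le 2^\kappa Z$, where $\kappa$ measures the failure of non-singularity. This factor is sharp on the cubic lattice. The main tool is an entropy inequality for merging two variables conditionally on a third. Finally we show that the better bound has a price: unlike the Bethe optimum, the Kikuchi optimum of an associative model is NP-hard to approximate, even for non-singular regions of size three.
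\end{abstract}

\section{Introduction}

In a binary pairwise Markov random field (MRF) with associative, or submodular, edges, the most likely configuration is given by a minimum cut. Marginal inference appears to be much harder. With fields of both signs, approximating the partition function $Z$ is equivalent to approximately counting independent sets in bipartite graphs (\#BIS) \cite{GolJer07}. A subexponential algorithm for this was found recently \cite{LiuYin26}, but no polynomial one is known. In practice one therefore minimizes an approximate free energy.

The Bethe free energy is well understood on this class. Ruozzi \cite{Ruo12} proved that its global optimum $Z_B$ never exceeds $Z$. Weller and Jebara \cite{WelJeb13,WelJeb14} showed that this optimum can be approximated in polynomial time by graph cuts. The first result explains why the second is useful: since the estimate cannot overshoot, the global optimum is more accurate than any other stationary point.

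The Bethe approximation ignores short cycles, and these abound in the grids where associative models are most used. The classical remedy is Kikuchi's cluster variation method \cite{Kik51}, which treats each square of the grid exactly. It underlies generalized belief propagation (GBP) \cite{YedFreWei05} and is often far more accurate in experiments \cite{Pel05}. However, its entropy is an alternating sum, and its pseudo-marginals need not come from any distribution. Three basic questions have remained open for associative models. Is the Kikuchi optimum a lower bound on $Z$? Is it at least as accurate as the Bethe optimum? Can it be found efficiently?

\subsection{Contribution}

We answer these questions for region-based approximations in which regions of any size communicate through single variables and edges. For each such system $\R$ we define an integer $\kappa\ge 0$ from the overlaps of its regions. We prove that for every associative model, the global optimum $Z_\R$ satisfies
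\[
Z_B\;\le\; Z_\R\;\le\; 2^{\kappa}Z
\]
(Theorems \ref{thm:upper} and \ref{thm:refine}). No assumption is made on degrees, on the strength of couplings or on the signs of fields.

We have $\kappa=0$ for Kikuchi's approximation on the square grid, for the bounded faces of any planar graph, for tree-structured expectation propagation on any graph \cite{MinQi03}, and for every non-singular loop region graph \cite{WelMinTeh05}. In these cases every pseudo-marginal, and so every GBP fixed point, certifies a lower bound on $Z$. The global optimum is strictly more accurate than Bethe's as soon as some region contains a cycle of positive weights. On planar graphs, each added face can only help (Theorem \ref{thm:planar}). The bound $Z_\R\le Z$ extends to periodic grids. For the squares of a three-dimensional grid it fails, and the factor $2^\kappa$ is exactly the worst case.

The idea is to replace the equality constraints between regions by lower bounds on covariances. The Lagrange multipliers of these constraints are then associative couplings. We start from disjoint copies of the regions and merge variables one pair at a time, and submodularity controls the entropy lost at each merge. A double cover handles pseudo-marginals with negative covariances.

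The answer to the third question is negative in general. It is NP-hard to approximate $\log Z_\R$ within $\epsilon n$, for some constant $\epsilon>0$, even when $\kappa=0$, all regions are edges or triangles, and degrees and weights are bounded (Theorem \ref{thm:hard}).

\subsection{Related work}

The inequality $Z_B\le Z$ was conjectured, and proved under a condition on the marginals, in \cite{SudWaiWil07}. It was proved in general using graph covers \cite{Ruo12}, and again by clamping \cite{WelJebClamp14}. It is the special case of Theorem \ref{thm:upper} in which all regions are edges. When the fields share a sign, belief propagation itself reaches the Bethe optimum \cite{Koe19}.

Much of the theory of the Kikuchi free energy concerns convexity and convergent local optimization \cite{HesAlbKap03,LohWib14}. Loh and Wibisono \cite{LohWib14} raise the question of extending the Bethe bounds for attractive models to Kikuchi approximations. For the homogeneous Ising model on the infinite square lattice, Kikuchi's approximation agrees with that of Kramers and Wannier \cite{KraWan41}, which is a Rayleigh--Ritz bound for a symmetric transfer matrix. Schlijper \cite{Sch83} proved convergence results for growing clusters in translation-invariant models. Both arguments rely on symmetry that a general MRF lacks. For cycle regions in ferromagnets, \cite{FurDec16} suggests that the Kikuchi free energy at the true marginals lies below the true free energy. When $\kappa=0$ we prove the reverse inequality. Non-singularity was introduced in \cite{WelMinTeh05} as a criterion for choosing regions, and developed in \cite{GelWel12}. Our results attach an accuracy guarantee to it.

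We borrow several ideas. Comparing the top eigenvalue of a transfer matrix with its trace is standard for a single cycle \cite{Wei00}. Bethe bounds have been proved by contracting one edge at a time in \cite{StrVis17,CheCheMax20}. Entropy maximization under lower bounds on covariances is dual to maximum likelihood for totally positive Ising models \cite{LauUhlZwi21}. The attractive double cover appears in \cite{RuoJeb14}, and Lemma \ref{lem:double} uses the duplicate variable method \cite{Gin70}. To our knowledge the conditional merging inequality (Lemmas \ref{lem:three} and \ref{lem:merge}) and its consequences are new.

\section{Preliminaries \& Notation}

We mostly follow the notation of \cite{WelJeb13}. The model has $n$ variables in $\{0,1\}$ on a graph $G=(\cv,\ce)$ without isolated vertices, with
\[
p(x)=\frac{e^{-E(x)}}{Z},\qquad E(x)=-\sum_{i\in\cv}\theta_ix_i-\sum_{(i,j)\in\ce}W_{ij}x_ix_j .
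\]
It is \emph{associative} if all $W_{ij}\ge0$. The $\theta_i$ are arbitrary. Entropy is denoted by $S$, and $S(q)$ is the entropy of a binary variable with mean $q$. We often use the Gibbs inequality $S(\nu)+\Ex_\nu g\le\log\sum_xe^{g(x)}$, which is an equality for $\nu\propto e^g$.

A table $\mu_{ij}$ on an edge is determined by the means $q_i,q_j$ and by $\xi_{ij}=\mu_{ij}(1,1)$, or equivalently by the means and the covariance $c_{ij}=\xi_{ij}-q_iq_j$. Write $S_i=S(q_i)$, and write
\[
I_{ij}=I(q_i,q_j,c_{ij})=S_i+S_j-S(\mu_{ij})\in[0,\log2]
\]
for the mutual information. It is convex in $c_{ij}$ and vanishes at $0$, so it is nondecreasing for $c_{ij}\ge0$. The Bethe entropy of a subgraph $r$ is $S_B(r)=\sum_{i\in r}S_i-\sum_{e\in r}I_e$.

\subsection{Regions}\label{sec:regions}

A \emph{region} is a nonempty set of edges together with their endpoints. A \emph{region system} $\R$ is a finite family of regions that covers $\ce$. Let $n_i$ and $n_e$ be the numbers of regions containing vertex $i$ and edge $e$. A \emph{pseudo-marginal} $\mu$ gives a distribution $\mu_r$ on the variables of each region, such that any two agree on each vertex and each edge that they share. Its Kikuchi entropy is
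\begin{align}
S_\R(\mu)&=\sum_{r\in\R}S(\mu_r)-\sum_{i\in\cv}(n_i-1)S_i+\sum_{e\in\ce}(n_e-1)I_e \label{eq:SR}\\
&=S_B(G)+\sum_{r\in\R}\big(S(\mu_r)-S_B(r)\big).\label{eq:SR2}
\end{align}
This is the usual region graph entropy. The counting numbers are $1$ on regions and $1-n_e$ on edges, and those on vertices make every variable count once. If any two regions meet in at most a vertex or a common edge, it is the cluster variation entropy. On a square grid it equals the sum of the entropies of the squares, minus those of the interior edges, plus those of the interior vertices.

The free energy and its global optimum are
\[
F_\R(\mu)=-\sum_i\theta_iq_i-\sum_{(i,j)}W_{ij}\xi_{ij}-S_\R(\mu),\qquad \log Z_\R=-\min_\mu F_\R(\mu).
\]
Let $Z_\R^+\le Z_\R$ be the same quantity with the minimum restricted to $\mu$ having all $c_e\ge0$, a property that the true marginals of an associative model have. Taking each edge as a region gives the Bethe approximation. There $Z_\R^+=Z_\R=Z_B$ for associative models \cite[Lemma 2]{WelJeb13}. For larger regions $Z^+_\R$ and $Z_\R$ can differ, as we shall see in section \ref{sec:hard}.

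Given an ordering of $\R$, let $O_r$ be the set of edges of $r$ that belong to an earlier region. Let $\cyc(O_r)$ be the least number of edges whose removal from $O_r$ leaves a forest. Define
\[
\kappa=\kappa(\R)=\min_{\text{orderings}}\ \sum_{r\in\R}\cyc(O_r).
\]
We call $\R$ \emph{non-singular} if $\kappa=0$. The main examples are as follows.
\begin{itemize}
\item \emph{Loops.} The regions are some cycles, together with each uncovered edge. Suppose that in every nonempty subfamily of the cycles, some edge lies in exactly one cycle. Repeatedly removing a cycle with such an edge, and then reversing the order, shows that $\kappa=0$. This is the non-singularity condition of \cite{WelMinTeh05}.
\item \emph{Faces.} Let $\cf$ be a set of bounded faces of a plane graph, each bounded by a cycle. The dual graph is connected, so every nonempty subset of $\cf$ has an edge whose other side is a face outside the subset. Hence these loops are non-singular. We write $Z_\cf$ for the optimum.
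\item \emph{Tree-structured expectation propagation} \cite{MinQi03}. Fix a spanning tree $T$ and take the regions $T$ and $T\cup\{e\}$ for $e\notin T$. Then every $O_r\subseteq T$.
\end{itemize}

\subsection{Submodularity}

A positive function $A$ on $\{0,1\}^k$ is \emph{log-supermodular} if $A(x\wedge y)A(x\vee y)\ge A(x)A(y)$ for all $x,y$, that is, if $-\log A$ is submodular. This holds for $e^{-E}$ in an associative model. It is preserved on multiplying by a positive function of one variable. It is also preserved on summing out variables, a standard consequence of the four functions theorem \cite{AhlDay78,KarRin80}.

\section{Covariance floors \& merging variables}

\subsection{Floors}

A \emph{specification} $\cc$ consists of a finite set of binary variables, a mean $q_v$ for each, and a list of pairs $e=(u,v)$ of distinct variables, with repetitions allowed. Each listed pair has a \emph{floor} $c_e\in[0,\min(q_u,q_v)-q_uq_v]$. A distribution \emph{meets} $\cc$ if it has the given means and $\Cov(X_u,X_v)\ge c_e$ for every listed pair. The comonotone distribution, in which $X_v=\mathbf 1[\omega\le q_v]$ for a single uniform $\omega\in[0,1]$, always meets $\cc$.

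Let $M(\cc)$ be the largest entropy of a distribution that meets $\cc$. By the minimax theorem on the compact set of distributions, and the Gibbs inequality,
\begin{equation}\label{eq:dual}
M(\cc)=\inf_{h,\;J\ge0}\Big\{\log\sum_x\exp\Big(h\cdot x+\sum_{e=(u,v)}J_ex_ux_v\Big)-h\cdot q-\sum_{e=(u,v)}J_e(q_uq_v+c_e)\Big\}.
\end{equation}
Only associative models appear on the right.

\subsection{An inequality for three variables}

\begin{lemma}\label{lem:three}
Let $A$ be a positive log-supermodular function on $\{0,1\}^3$. Let $U,X,Y$ be binary random variables with $\Ex X=\Ex Y$ and $\Ex[UX]\le\Ex[UY]$. Then
\[
S(U,X,Y)-S(X\mid U)+\Ex\log A(U,X,Y)\le\log\sum_{u,x}A(u,x,x).
\]
\end{lemma}
\begin{proof}
For $u\in\{0,1\}$, let $A_u$ be the $2\times2$ matrix with entries $A(u,x,y)$. Let $\lambda_u$ be its Perron eigenvalue, with right eigenvector $(1,s_u)^\top$, $s_u>0$. Since $\det A_u\ge0$, the other eigenvalue is nonnegative, so $\lambda_u\le\tr A_u$.

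We first show that $s_0\le s_1$. The function
\[
\phi_u(s)=\frac1s\cdot\frac{A(u,1,0)+A(u,1,1)s}{A(u,0,0)+A(u,0,1)s}
\]
is strictly decreasing in $s>0$, and the eigenvector equation says $\phi_u(s_u)=1$. Since $\sum_yA(u,x,y)s^y$ is log-supermodular in $(u,x)$, we have $\phi_1\ge\phi_0$. Thus $\phi_1(s_0)\ge1=\phi_1(s_1)$, which gives $s_0\le s_1$.

The eigenvector equation also says that $P(y\mid u,x)=A(u,x,y)\,s_u^{\,y-x}/\lambda_u$ sums to $1$ over $y$. Hence $S(Y\mid U,X)\le-\Ex\log P(Y\mid U,X)$, that is,
\[
S(Y\mid U,X)+\Ex\log A\le\Ex\log\lambda_U-\Ex[(Y-X)\log s_U].
\]
Since $\Ex X=\Ex Y$, the last expectation equals $\log(s_1/s_0)\,\Ex[U(Y-X)]$, which is nonnegative. Adding $S(U)$ to both sides and using the Gibbs inequality,
\[
S(U)+S(Y\mid U,X)+\Ex\log A\le\log(\lambda_0+\lambda_1)\le\log(\tr A_0+\tr A_1).
\]
By the chain rule, this is the claim.
\end{proof}

\subsection{Merging}

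To \emph{merge} two variables with the same mean is to replace them by one variable, keeping all listed pairs and their floors. The next lemma shows that this costs at most the entropy of the variable. If the two have a common neighbor, it costs at most a conditional entropy.

\begin{lemma}[Merging]\label{lem:merge}
Let $v\ne v'$ be variables of $\cc$ with $q_v=q_{v'}$ that do not form a listed pair, and let $\cc'$ be obtained by merging them.
\begin{enumerate}
\item[(a)] $M(\cc')\ge M(\cc)-S(q_v)$.
\item[(b)] If $(u,v)$ and $(u,v')$ are listed in $\cc$, both with floors at least $c\ge0$, then
\[
M(\cc')\ge M(\cc)-S(q_v)+I(q_u,q_v,c).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (b). Part (a) follows by adding a variable $u$ with $q_u=0$ and two floors equal to $0$, which changes neither maximum.

Let $\nu$ attain $M(\cc)$, and fix any $h$ and $J\ge0$ in \eqref{eq:dual} for $\cc'$. Define $g$ on the variables of $\cc$ using the same $J_e$ on each listed pair and the same fields, placing the field of the merged variable on $v$. Let $A(x_u,x_v,x_{v'})$ be the sum of $e^g$ over all other variables. Then $A$ is log-supermodular, and $Z'=\sum_{a,b}A(a,b,b)$ is the partition function in \eqref{eq:dual} for $\cc'$. The Gibbs inequality, applied conditionally on the three variables, gives
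\[
S(\nu)+\Ex_\nu g\le S(X_u,X_v,X_{v'})+\Ex_\nu\log A .
\]
Let $X$ be whichever of $X_v,X_{v'}$ has the smaller covariance with $X_u$ under $\nu$, and let $Y$ be the other. Exchanging the last two arguments of $A$ preserves log-supermodularity and $Z'$. So Lemma \ref{lem:three} bounds the right side by $\log Z'+S(X\mid X_u)$.

Since $\Cov(X_u,X)\ge c\ge0$, we have $S(X\mid X_u)\le S(q_v)-I(q_u,q_v,c)$. Since $\nu$ meets $\cc$ and $J\ge0$, the expectation $\Ex_\nu g$ is at least the sum of the terms subtracted in \eqref{eq:dual}. Hence the expression in braces in \eqref{eq:dual} for $\cc'$ is at least $M(\cc)-S(q_v)+I(q_u,q_v,c)$. Take the infimum over $h$ and $J$.
\end{proof}

\begin{lemma}[Raising a floor]\label{lem:raise}
Listing a new pair with floor $0$ leaves $M$ unchanged. Raising the floor of a listed pair $(u,v)$ from $c$ to $c'$ lowers $M$ by at most $I(q_u,q_v,c')-I(q_u,q_v,c)$.
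\end{lemma}
\begin{proof}
For the second statement, add new variables $u',v'$ with means $q_u,q_v$ and floor $c'$ between them. This increases $M$ by $S(q_u)+S(q_v)-I(q_u,q_v,c')$. Merge $u'$ with $u$ by Lemma \ref{lem:merge}(a), and then $v'$ with $v$ by Lemma \ref{lem:merge}(b). For the first statement, take $c'=0$ and use (a) twice. This shows that $M$ does not fall, and an extra constraint cannot raise it.
\end{proof}

\section{Kikuchi bounds}

\subsection{Gluing regions}

Given means $q$ on $\cv$ and floors $c\ge0$ on $\ce$, let $M_r(q,c)$ be the value of $M$ for their restriction to a subgraph $r$. Define the \emph{relaxed entropy}
\begin{equation}\label{eq:relaxed}
S^+_\R(q,c)=\sum_{r\in\R}M_r(q,c)-\sum_{i}(n_i-1)S_i+\sum_{e}(n_e-1)I_e,
\end{equation}
where each $I_e$ is evaluated at the floor $c_e$.

\begin{theorem}\label{thm:glue}
For every region system and all $q$ and $c\ge0$, we have $S^+_\R(q,c)\le M_G(q,c)+\kappa\log2$.
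\end{theorem}
\begin{proof}
Take an ordering that attains $\kappa$. Let $r$ be a region and $H$ the union of the earlier regions. By taking a product distribution, the disjoint union of the specifications on $H$ and $r$ has $M\ge M_H+M_r$.

Let $V_r$ be the set of vertices common to $H$ and $r$. Choose a maximal forest $T$ in the graph $(V_r,O_r)$, and root each of its components, including isolated vertices. Merge the two copies of each vertex in $V_r$, taking parents before children. For a root use Lemma \ref{lem:merge}(a). For any other vertex $v$, its parent $u$ has already been merged, so both copies of $v$ are listed with $u$ at floor $c_{uv}$ and Lemma \ref{lem:merge}(b) applies. The result is the specification on $H\cup r$, with some pairs repeated. Therefore
\begin{align*}
M_{H\cup r}&\ge M_H+M_r-\sum_{i\in V_r}S_i+\sum_{e\in T}I_e\\
&\ge M_H+M_r-\sum_{i\in V_r}S_i+\sum_{e\in O_r}I_e-\cyc(O_r)\log2 .
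\end{align*}
Sum over $r$. Vertex $i$ lies in $n_i-1$ of the sets $V_r$, and edge $e$ lies in $n_e-1$ of the sets $O_r$.
\end{proof}

If a pseudo-marginal has all $c_e\ge0$, then $S(\mu_r)\le M_r(q,c)$, so Theorem \ref{thm:glue} bounds its Kikuchi entropy. We next remove this restriction.

\subsection{Flipping on a double cover}

Flipping a variable, $X_i\mapsto1-X_i$, changes the signs of its covariances. It may be impossible to make all covariances nonnegative in this way, so we keep both versions of each variable.

Given a pseudo-marginal $\mu$, define a graph $\tilde G$ with vertices $i^+$ and $i^-$ for each $i\in\cv$, having means $q_i$ and $1-q_i$. An edge with $c_{ij}\ge0$ lifts to $(i^+,j^+)$ and $(i^-,j^-)$. An edge with $c_{ij}<0$ lifts to $(i^+,j^-)$ and $(i^-,j^+)$. Each lift gets the floor $|c_{ij}|$. The corresponding table is a flip of $\mu_{ij}$, so the floor is admissible and the mutual information is unchanged.

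Let $\tilde r$ consist of all lifts of the edges of $r$. These sets form a region system $\tilde\R$ on $\tilde G$ with the same counts $n_i$ and $n_e$. A forest lifts to a forest, so $\kappa(\tilde\R)\le2\kappa(\R)$.

\begin{lemma}\label{lem:double}
For each region, $M_{\tilde r}\ge2S(\mu_r)$.
\end{lemma}
\begin{proof}
Let $m_i$ and $m_{ij}$ be the first and second moments of the spins $2X_i-1$ under $\mu_r$. On $\tilde r$, use the spins $s_i=2x_{i^+}-1$ and $t_i=1-2x_{i^-}$. The constraints become $\Ex s_i=\Ex t_i=m_i$ and
\[
\Ex s_is_j,\ \Ex t_it_j\ge m_{ij}\ \text{ if }c_{ij}\ge0,\qquad
\Ex s_it_j,\ \Ex t_is_j\le m_{ij}\ \text{ if }c_{ij}<0 .
\]
The dual objective in \eqref{eq:dual} is convex, and is invariant under the exchange of multipliers induced by $s\leftrightarrow t$. We may therefore restrict to symmetric multipliers, and obtain
\[
M_{\tilde r}=\inf_{h,K}\Big\{\log\tilde Z-2\sum_ih_im_i-2\sum_{(i,j)}K_{ij}m_{ij}\Big\}.
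\]
Here $K_{ij}\ge0$ if $c_{ij}\ge0$, $K_{ij}\le0$ otherwise, and
\[
\tilde Z=\sum_{s,t}\exp\Big(\sum_ih_i(s_i+t_i)+\sum_{c_{ij}\ge0}K_{ij}(s_is_j+t_it_j)+\sum_{c_{ij}<0}K_{ij}(s_it_j+t_is_j)\Big).
\]
With $a=(s+t)/2$ and $d=(s-t)/2$, the exponent is
\[
2\sum_ih_ia_i+2\sum_{(i,j)}K_{ij}a_ia_j+2\sum_{(i,j)}|K_{ij}|\,d_id_j .
\]
For fixed $a$, each $d_i$ ranges over $\pm1$ if $a_i=0$ and equals $0$ otherwise. So every monomial in $d$ has a nonnegative sum. Expanding the exponential of the last term shows that replacing $|K_{ij}|$ by $K_{ij}$ cannot increase $\tilde Z$.

After this replacement the sum equals $Z_0^2$, where $Z_0=\sum_s\exp(\sum h_is_i+\sum K_{ij}s_is_j)$. By the Gibbs inequality, $\log Z_0\ge S(\mu_r)+\sum h_im_i+\sum K_{ij}m_{ij}$, which gives the result.
\end{proof}

\subsection{The bound on the partition function}

\begin{theorem}\label{thm:upper}
For every region system $\R$ and every pseudo-marginal $\mu$, there is a distribution $\nu$ on $\{0,1\}^n$ with
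\[
\Ex_\nu X_i=q_i\ \ (i\in\cv),\qquad \Ex_\nu X_iX_j\ge\xi_{ij}\ \ ((i,j)\in\ce),\qquad S(\nu)\ge S_\R(\mu)-\kappa\log2 .
\]
Consequently $Z_\R\le2^\kappa Z$ for every associative model. In particular, $Z_\R\le Z$ if $\R$ is non-singular.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:double}, and Theorem \ref{thm:glue} applied to $\tilde\R$,
\[
2S_\R(\mu)\le S^+_{\tilde\R}\le M_{\tilde G}+2\kappa\log2 .
\]
Take a distribution that attains $M_{\tilde G}$. Its marginal on the $+$ vertices, and its flipped marginal on the $-$ vertices, both have means $q$ and meet the floors $c_e$ on all edges with $c_e\ge0$. By Lemma \ref{lem:raise}, floors of $0$ on the other edges do not change the maximum entropy. So each of these marginals has entropy at most $M_G(q,c^+)$, where $c_e^+=\max(c_e,0)$. By subadditivity, $M_{\tilde G}\le2M_G(q,c^+)$. Any $\nu$ that attains $M_G(q,c^+)$ now has the three stated properties.

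If all $W_{ij}\ge0$, these properties and the Gibbs inequality give
\[
-F_\R(\mu)\le S(\nu)-\Ex_\nu E+\kappa\log2\le\log Z+\kappa\log2.\qedhere
\]
\end{proof}

\subsection{Cubic and periodic grids}

Call an edge \emph{stiff} if it contributes energy $W^*\mathbf 1[x_i\ne x_j]$ for a large $W^*$. This is an associative term, since $\mathbf 1[x_i\neq x_j]=x_i+x_j-2x_ix_j$.

\begin{theorem}\label{thm:cubic}
Let $G$ be a box in the cubic lattice containing $N$ unit cubes, and let $\R$ consist of all unit squares. Then $\kappa=N$, and the supremum of $Z_\R/Z$ over associative models is $2^N$.
\end{theorem}
\begin{proof}
List the squares in the bottom plane row by row, then the vertical squares by increasing height. Each has an edge that is in no earlier square. The $N$ remaining squares contribute $1$ each, so $\kappa\le N$.

Make every edge stiff and add no other terms. Then $Z\to2$ as $W^*\to\infty$. Consider the pseudo-marginal in which all variables equal one fair coin. It has zero energy. By \eqref{eq:SR2} its entropy is $(|\cv|-|\ce|+|\R|)\log2$, which is $(1+N)\log2$ by Euler's formula. So the supremum is at least $2^N$, and Theorem \ref{thm:upper} gives both equalities.
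\end{proof}

A periodic square grid is singular, since each edge lies in two squares. Here the extra factor can be removed.

\begin{theorem}\label{thm:torus}
For an associative model on an $L\times L'$ periodic grid with $L,L'\ge3$ and all unit squares as regions, $Z_\R\le Z$.
\end{theorem}
\begin{proof}
Repeat the model $k$ times around a $kL\times L'$ periodic grid. This is a $k$-fold graph cover, and the partition function of a $k$-fold cover of an associative model is at most $Z^k$ \cite{Ruo12}. On the cover $\kappa\le1$: omit one square, and the rest are non-singular because the dual graph is connected. Repeating a pseudo-marginal multiplies its free energy by $k$. Hence $Z_\R^k\le2Z^k$ by Theorem \ref{thm:upper}. Let $k\to\infty$.
\end{proof}

\section{Comparison with the Bethe optimum}

The edge tables at the Bethe optimum need not extend to a distribution on a cycle, so they cannot simply be substituted into $F_\R$. They can be substituted into the relaxed entropy \eqref{eq:relaxed}, and we show that this suffices. In this section the model is associative.

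\subsection{The relaxation is tight}

Let $\Phi_\R(q,c)=\sum_i\theta_iq_i+\sum_{(i,j)}W_{ij}(q_iq_j+c_{ij})+S^+_\R(q,c)$.

\begin{lemma}\label{lem:tight}
For every region system, $\log Z^+_\R=\max_{q,\,c\ge0}\Phi_\R(q,c)$.
\end{lemma}
\begin{proof}
If $\mu$ has all $c_e\ge0$, then $S(\mu_r)\le M_r(q,c)$, so $-F_\R(\mu)\le\Phi_\R(q,c)$.

Conversely, fix $q$. The floors range over a compact box, on which each $M_r$ is upper semicontinuous. Among the maximizers of $\Phi_\R(q,\cdot)$, choose $c$ with $\sum_ec_e$ largest. Let $\nu_r$ attain $M_r(q,c)$.

Suppose some $\nu_r$ has covariance $c'>c_e$ on an edge $e\in r$. Raise $c_e$ to $c'$, and let $\delta$ be the increase in $I_e$. Then $M_r$ is unchanged, since $\nu_r$ is still feasible. By Lemma \ref{lem:raise}, each of the other $n_e-1$ regions containing $e$ loses at most $\delta$. The term $(n_e-1)I_e$ gains $(n_e-1)\delta$, and $W_ec_e$ does not decrease. We obtain a maximizer with larger $\sum_ec_e$, a contradiction.

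So every $\nu_r$ has covariance exactly $c_e$ on each of its edges. Thus $(\nu_r)$ is a pseudo-marginal with $-F_\R=\Phi_\R(q,c)$.
\end{proof}

\subsection{Larger regions}

\begin{theorem}\label{thm:refine}
Neither of the following operations increases $Z_\R^+$:
\begin{enumerate}
\item[(a)] replacing a region $r$ by a non-singular region system on the graph $r$;
\item[(b)] deleting a region whose edges are all covered by other regions.
\end{enumerate}
Consequently $Z_B\le Z^+_\R\le Z_\R$ for every $\R$. The first inequality is strict if some region contains a cycle on which all $W_{ij}>0$.
\end{theorem}
\begin{proof}
Replacing $r$ by a system $\R'$ changes \eqref{eq:relaxed} by $S^+_{\R'}-M_r$. This is at most $0$ by Theorem \ref{thm:glue}, so (a) follows from Lemma \ref{lem:tight}.

For (b), first replace $r$ by its single edges, using (a). A single-edge region $(i,j)$ that is covered elsewhere contributes $M_{ij}-S_i-S_j+I_{ij}=0$ to \eqref{eq:relaxed}, so it may be dropped. Replacing all regions by their edges and dropping repeats gives the Bethe system, so $Z_B\le Z_\R^+$.

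For strictness, use (a) and (b) to reduce to the system consisting of the cycle $C$ and the remaining edges. Then $S^+_\R=S_B(G)+M_C-S_B(C)$, so it suffices to show $M_C>S_B(C)$ at the Bethe optimum. There every edge table on $C$ has positive entries and positive covariance \cite[Theorem 3, Lemmas 6 and 8]{WelJeb13}. Mixing the comonotone distribution with a little of the independent one gives a distribution of full support that strictly exceeds all floors. Hence the infimum in \eqref{eq:dual} is attained, say at $(h,J)$.

If $J_e=0$ for some $e$, then $M_C\ge M_{C\setminus e}\ge S_B(C)+I_e>S_B(C)$, using the Markov chain on the path $C\setminus e$. Otherwise cut $C$ at a vertex to get a path with ends $X$ and $Y$, and let $\nu$ be the Markov chain on this path with the given edge tables. Then $S(\nu)-S(X)=S_B(C)$. The transfer matrix $A$ of the model $(h,J)$ along the path has positive determinant, so its Perron eigenvalue $\lambda$ is less than $\tr A$. The Gibbs inequality and the proof of Lemma \ref{lem:three}, with $U$ constant, give
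\[
S_B(C)+h\cdot q+\sum_eJ_e\xi_e\le\log\lambda<\log\tr A=M_C+h\cdot q+\sum_eJ_e\xi_e.\qedhere
\]
\end{proof}

For example, tile a grid of side $2^m$ by blocks of side $2^k$, with adjacent blocks sharing their boundary edges. The blocks are non-singular, and so are the four quarters of each block. As $k$ runs from $0$ to $m$, the estimates $Z_\R^+$ therefore form a nondecreasing sequence of lower bounds that ends at $Z$.

When $\kappa=0$, every value $\Phi_\R(q,c)$ is a lower bound on $\log Z$. Computing it takes one small convex program per region, and the regions need not agree with each other. At the point returned by the graph cuts algorithm of \cite{WelJeb13,WelJeb14}, Theorem \ref{thm:glue} shows that this value is at least the Bethe estimate. Any local improvement from there remains a valid bound.

\subsection{Planar graphs}

For faces, the restriction to nonnegative covariances is unnecessary.

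\begin{theorem}\label{thm:planar}
Let $\cf'\subseteq\cf$ be sets of bounded faces of a plane graph, each bounded by a cycle. For every associative model,
\[
Z_B\le Z_{\cf'}\le Z_\cf\le Z .
\]
\end{theorem}
\begin{proof}
By Theorems \ref{thm:upper} and \ref{thm:refine}, it suffices to show $Z_\R=Z^+_\R$ for each such system $\R$. Let $\mu$ be a pseudo-marginal, and let $N_r$ be the set of edges of $r$ with $c_e<0$. Below, $I_e$ always refers to $\mu$. We claim that
\begin{equation}\label{eq:half}
M_r(q,c^+)\ge S(\mu_r)+\tfrac12\sum_{e\in N_r}I_e .
\end{equation}
This is immediate if $N_r$ is empty or $r$ is a single edge. Otherwise $r$ is a cycle, and Theorem \ref{thm:glue} applied to its edges gives
\[
M_r(q,c^+)\ge\sum_{i\in r}S_i-\sum_{e\in r\setminus N_r}I_e .
\]
Let $f\in N_r$ have the least $I_f$. Let $\pi$ be the Markov chain on the path $r\setminus f$ with the edge tables of $\mu$. With $D$ denoting relative entropy,
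\[
S(\mu_r)=\sum_{i\in r}S_i-\sum_{e\in r\setminus f}I_e-D(\mu_r\|\pi).
\]
If $|N_r|\ge2$, this gives \eqref{eq:half}. If $N_r=\{f\}$, then the table $\pi_f$ has nonnegative covariance, since correlations multiply along a binary Markov chain. The independent table therefore lies on the segment from $\mu_f$ to $\pi_f$. Convexity of $D$ and data processing give $I_f\le D(\mu_f\|\pi_f)\le D(\mu_r\|\pi)$, and \eqref{eq:half} follows again.

Summing \eqref{eq:half} over regions and using $n_e\le2$,
\[
S^+_\R(q,c^+)-S_\R(\mu)\ge\sum_{e:\,c_e<0}\Big(\frac{n_e}2-(n_e-1)\Big)I_e\ge0 .
\]
Hence $-F_\R(\mu)\le\Phi_\R(q,c^+)\le\log Z^+_\R$ by Lemma \ref{lem:tight}.
\end{proof}

\section{Hardness of Approximating the Global Optimum}\label{sec:hard}

The algorithm of \cite{WelJeb13} works because the Bethe free energy inherits submodularity from the model. The Kikuchi free energy does not. We use an associative subgraph whose Kikuchi optimum acts as a repulsive edge.

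A \emph{link} consists of two stiff cycles $u_1u_2u_3u_4$ and $v_1v_2v_3v_4$, together with the seven edges of the form $(u_1,v_k)$ or $(u_k,v_1)$, which have weight $0$. Its regions are its eight triangles, $u_1v_kv_{k+1}$ and $v_1u_ku_{k+1}$, with indices modulo $4$. Each triangle has a stiff edge that lies in no other, so the regions are non-singular. Call a pseudo-marginal \emph{aligned} if the ends of every stiff edge are equal with probability $1$.

\begin{lemma}\label{lem:link}
Put fields $\log x$ on $u_1$ and $\log y$ on $v_1$. The maximum of $-F_\R$ over aligned pseudo-marginals of a link is $\log\max(1+xy,\,x+y)$. With all covariances nonnegative, it is $\log\max(1+xy,\,x,\,y)$.
\end{lemma}
\begin{proof}
Under alignment, the triangles force the seven unweighted edges to have the same table. This table can be arbitrary, and it determines the pseudo-marginal. Let $I$ be its mutual information. In \eqref{eq:SR2} the Bethe entropy is $-7I$ and each triangle contributes $I$. Hence
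\[
-F_\R=I+q_{u_1}\log x+q_{v_1}\log y .
\]
For fixed $q_{u_1}$, this is convex in the conditional distribution of $X_{v_1}$ given $X_{u_1}$. It is therefore maximized with $X_{v_1}$ constant, equal to $X_{u_1}$, or equal to $1-X_{u_1}$. Maximizing over $q_{u_1}$ in these cases gives the logarithms of $\max(1,x,y,xy)$, $1+xy$ and $x+y$ respectively. With nonnegative covariance, the extreme points are those of the first two cases.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a constant $\epsilon>0$ such that it is NP-hard to approximate $\log Z_\R$ within $\epsilon n$. This holds for associative models with maximum degree $7$ and bounded parameters, where $\R$ is the set of maximal cliques, each has at most three variables, and $\R$ is non-singular. The same holds for $\log Z_\R^+$.
\end{theorem}
\begin{proof}
Maximum cut is APX-hard on cubic graphs \cite{AliKan00}. A cubic graph $\Gamma$ on $N$ vertices has a cut of size at least $3N/4$. So for some $\epsilon_0>0$ it is NP-hard to find the size of its maximum cut within $\epsilon_0N$.

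\emph{Construction.} For each vertex $i$ of $\Gamma$, take a \emph{selector}: a stiff copy of $K_{3,3}$ with one distinguished variable, also called $i$. For each edge $(i,j)$ of $\Gamma$, oriented arbitrarily, take a link with fields $-\log2$ on $u_1$ and $\log2$ on $v_1$. Join $i$ to $u_1$ and $j$ to $v_1$ by edges of weight $\log2$. The model has $n=18N$ variables and maximum degree $7$, and its only triangles are those of the links. By \eqref{eq:SR2}, $S_\R$ is the sum of the entropies of the selectors and links, minus $I_e$ for each joining edge.

\emph{A link acts as a repulsive edge.} Suppose the selectors are fixed at values $s\in\{0,1\}^N$. The link for $(i,j)$ then has $x=2^{s_i-1}$ and $y=2^{s_j+1}$. By Lemma \ref{lem:link}, its aligned optimum $\gamma(s_i,s_j)$ is given by
\[
\begin{array}{c|cccc}
(s_i,s_j)&(0,0)&(1,0)&(0,1)&(1,1)\\\hline
e^{\gamma}\text{ for }Z_\R&5/2&3&9/2&5\\
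e^{\gamma}\text{ for }Z^+_\R&2&3&4&5
\end{array}
\]
In both cases
\[
\gamma(s_i,s_j)=\gamma(0,0)+as_i+bs_j+\beta\,\mathbf 1[s_i\ne s_j]
\]
with $|a|,|b|\le\log2$. Here $\beta=\frac12\log\frac{27}{25}$ in the first case and $\beta=\frac12\log\frac65$ in the second. Give each distinguished variable $i$ an extra field $\theta_i$ that cancels the linear terms from its three links, so $|\theta_i|\le3\log2$. Choosing the best $s$ yields
\[
\log Z_\R\ge\Lambda:=\tfrac32N\gamma(0,0)+\beta\,\mathrm{maxcut}(\Gamma).
\]

\emph{Upper bound.} Take any pseudo-marginal. Let $s_i$ be the nearest integer to $q_i$, and let $d_i=\min(q_i,1-q_i)$. Then $\theta_iq_i\le\theta_is_i+3d_i\log2$. A joining edge $(i,u)$ contributes $\xi_{iu}\log2-I_{iu}\le(s_iq_u+d_i)\log2$. Hence $-F_\R$ is at most $\sum_i\theta_is_i$ plus the following terms:
\begin{itemize}
\item for each selector, its entropy, minus its stiff energy, plus $6d_i\log2$;
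\item for each link, its own negative free energy with $x=2^{s_i-1}$ and $y=2^{s_j+1}$.
\end{itemize}
Bound each term by its maximum over the pseudo-marginals of that piece alone. Up to isomorphism there are only five such problems, each with a continuous objective on a compact polytope. As $W^*\to\infty$, each maximum tends to the maximum over aligned pseudo-marginals.

For a link this limit is $\gamma(s_i,s_j)$. An aligned selector has entropy $(6-9)S(q_i)$, and $S(q_i)\ge2d_i\log2$ by concavity, so its limit is $0$. Thus for each $\eta>0$ there is a constant $W^*$, independent of $\Gamma$, for which
\[
\Lambda\le\log Z_\R\le\Lambda+\eta N .
\]
The same argument applies to $Z^+_\R$. Taking $\eta$ and $\epsilon$ small compared with $\beta\epsilon_0$ completes the reduction.

Finally, changing one parameter by $t$ changes either optimum by at most $|t|$. So all parameters may be made rational, and all weights strictly positive, at an arbitrarily small further cost per variable.
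\end{proof}

\section{Conclusion \& Extensions}

For associative binary pairwise MRFs with non-singular regions, the Kikuchi optimum lies between the Bethe optimum and the true partition function. To our knowledge this is the first general guarantee that Kikuchi's square approximation improves on Bethe's. It also shows how to choose among GBP fixed points: the one with the lowest free energy gives the most accurate estimate of $Z$.

Flipping variables changes $\log Z$, $\log Z_B$ and $\log Z_\R$ by the same constant. The bounds therefore hold for every model without frustrated cycles, including repulsive models on bipartite graphs. By continuity they also hold for the hard-core model on such graphs.

Higher order terms can be included when the covariances are nonnegative. Adding a fixed supermodular function to $g$ in the proof of Lemma \ref{lem:merge} keeps $A$ log-supermodular. If the expectation of this function is included in the definition of $M$, the proof of Theorem \ref{thm:glue} is unchanged. Hence $Z_\R^+\le2^\kappa Z$ for submodular energies of any order, provided each term lies within a region.

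Two questions are left open. First, our proof uses the fact that binary tables with given means are totally ordered by covariance. It does not cover multi-label variables, or clusters that must agree on three or more variables jointly. Second, the graphs in Theorem \ref{thm:hard} have edges that lie in more than two regions. We do not know whether $\log Z_\cf$ can be found to within an additive $\epsilon$ in polynomial time on planar graphs.

\end{document}
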